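# The Sample Complexity of Formal Synthesis for Linearly Parameterized Gaussian Systems with Finite Input Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much data is needed to control an unknown stochastic system against a co-safe temporal logic formula. The system has $n$ measured states, a finite input set $\mathbb U$ and Gaussian noise of known covariance. Its drift is an unknown linear combination of $m$ known bounded features. The data are one-step transitions from chosen state-input pairs. To come within $\varepsilon$ of the best probability of satisfaction within $T$ steps, the number of transitions needed has the exact order
$$\frac{mT}{\varepsilon^2}\min\{m+n,\ T\log|\mathbb U|\}.$$
This holds at fixed confidence, in the worst case over features and formulas, for $m,n,|\mathbb U|\ge2$, $T\ge4$ and small $\varepsilon$. The second branch does not depend on $n$. It is attained by a random abstraction that is unbiased for the true system, although the two may be almost singular. A variant needs no knowledge of the covariance. For unbounded horizons, a loss of order $\delta$ per step is certified from $O(m\delta^{-2}\log|\mathbb U|\log(e/\delta))$ transitions. For Gaussian mixture noise, no bound in these parameters exists.

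## I. Introduction

Controllers for safety-critical systems are increasingly designed from measurements. A formal guarantee for such a controller must account both for the noise in the system and for the error of the learned model. Abstraction-based methods do this by bounding the distance between the model and the system, and then subtracting that distance from the computed probability of success.

Schön, van Huijgevoort, Haesaert and Soudjani [1] developed such a method for systems $x^+=\theta^\top f(x,u)+w$ with Gaussian noise. They enclose the unknown parameters in a credible ellipsoid and couple every model in it to a nominal one. The uncoupled probability is deducted at each step of dynamic programming. They point out that little is known about how the guarantee should depend on the size of the dataset. We address this question.

> **Problem 1:** How many observed transitions are needed to design, with confidence $1-\alpha$, a controller whose probability of satisfying a temporal logic formula is within $\varepsilon$ of the optimum?

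Coupling has a cost that grows with the state dimension. If the regression error has variance $\tau$ per coordinate, in units of the noise, then the predicted mean is off by about $\sqrt{n\tau}$. When $n\tau$ is large, the nominal and true transition laws are almost singular, and there is almost nothing to couple.

We show that synthesis does not require these laws to be close. We change the nominal model in two ways. The parameter estimate is perturbed so that different time steps use independent estimates. The model noise is reduced by exactly the variance of the estimation error. The resulting model is unbiased, and a controller can exploit its errors only through its choice of one among $|\mathbb U|^T$ input sequences.

The table gives the orders for bounded features, finite $\mathbb U$, known Gaussian noise, fixed confidence and well-chosen sampling points.

| Method | Number of transitions |
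|---|---|
| Per-step deduction as in [1], with an ellipsoid covering $mn$ parameters | $m^2nT^2/\varepsilon^2$ |
| Least-squares model with a relative entropy bound, cf. [7] | $m(m+n)T/\varepsilon^2$ |
| Unbiased abstraction (Theorems 2 and 4) | $mT^2\log\lvert\mathbb U\rvert/\varepsilon^2$ |
| Worst-case lower bound for every method (Theorem 5) | the smaller of the two preceding rows |

For unbounded horizons, the same idea replaces the squared radius of the ellipsoid by $\log|\mathbb U|$, up to a logarithm of the accuracy (Corollary 1). These results concern the amount of data. We make no claim of efficient computation.

### A. Paper structure

Sec. II states the problem, and Sec. III treats the data. Sec. IV introduces sampling relations and derives guarantees from them. Sec. V establishes these relations and determines the sample complexity. Sec. VI gives two analytical case studies, and Sec. VII concludes. The lower bound is proved in the Appendix.

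### B. Related work

We use the robust dynamic programming operator of [1], [2]. Other data-driven abstractions rely on Gaussian process error bounds [3] or on nonparametric estimates of the transition law. Recent work proves convergence or asymptotic optimality for such abstractions [4], [5]. Posterior sampling gives validation guarantees under a prior [6]. To our knowledge, the minimax sample complexity for the class in [1] has not been determined.

In reinforcement learning, this class is known as the kernelized nonlinear regulator. The online and offline bounds in [7], [8] depend polynomially on the state dimension. Our $m+n$ upper bound is an application of their type of argument. Bounds free of the size of the state space are known when the transition *probabilities* are linear in the features [9]. Here only the mean is linear.

Several of our tools are classical.

- Exact simulation of one Gaussian regression design from another belongs to the comparison of linear normal experiments [10].
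- Shrinking the variance to obtain an unbiased density estimate is an old device [11].
- Splitting Gaussian data by adding noise is known as data thinning [12].
- Combining recorded data into new trajectories is familiar for linear systems [13], [14].
- Our analysis draws on sparse sampling and trajectory trees [15], [16], and on the total variance argument of [17].

Sparse sampling calls a simulator exponentially often in $T$. The main new steps are the uniform error bound of Theorem 1, its use with an exact simulator built from one dataset of polynomial size, and the matching lower bound.

## II. Preliminaries and Problem Statement

### A. Preliminaries

All maps are Borel measurable, and logarithms are natural unless a base is shown. We write $|\cdot|$ for the Euclidean norm or for cardinality, $\|\cdot\|$ for the operator norm, and $\mathrm{cdf}$ for the standard normal distribution function.

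The chain rule for relative entropy and Pinsker's inequality [18] give the following fact. Suppose two processes have Gaussian transitions with covariance $\Sigma$. Suppose also that, after any common history, their means differ by $\Sigma^{1/2}y$ for some $y$ with $|y|\le\beta$. Then their laws over $T$ steps satisfy
$$\mathrm{TV}\le \tfrac12\beta\sqrt T.\tag{1}$$

### B. Uncertain stochastic systems and control policies

The system is
$$x_{k+1}=\theta^{*\top}f(x_k,u_k)+w_k,\qquad w_k\sim\mathcal N(0,\Sigma)\ \text{i.i.d.}\tag{2}$$
The initial state $x_0\in\mathbb R^n$ and the library $f:\mathbb R^n\times\mathbb U\to\mathbb R^m$ are known, and $2\le|\mathbb U|<\infty$. The matrix $\theta^*\in\mathbb R^{m\times n}$ is unknown. The covariance may be singular. We denote the transition kernel by $\mathbf t(\cdot\mid x,u)$.

A controller $\pi$ chooses $u_k$ from the history $x_0,u_0,\dots,x_k$ and a private random seed.

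### C. Temporal logic specifications

Each state carries a label from a finite alphabet. A syntactically co-safe LTL (scLTL) formula is represented by a deterministic finite automaton with an absorbing set $Q_F$ of accepting locations [19]. Let $q_k$ be the location after reading the labels of $x_0,\dots,x_k$, and put $z_k=(x_k,q_k)$. Define
$$p_T(\pi)=\mathbb P(q_T\in Q_F),\qquad p_T^*=\sup_\pi p_T(\pi),\qquad p_\infty(\pi)=\lim_{T\to\infty}p_T(\pi).$$
For $z=(x,q)$ and a bounded function $V$, we write
$$\mathbf tV(z,u)=\int V(x^+,q^+)\,\mathbf t(dx^+\mid x,u),$$
where $q^+$ is the successor of $q$ under the label of $x^+$. The same notation applies to other kernels.

### D. Problem statement

The data are $N$ transitions $(x^{(i)},u^{(i)},x^{+(i)})$ of (2) with independent noise. In our upper bounds, the *design* $(x^{(i)},u^{(i)})_{i\le N}$ is fixed in advance. In matrix form,
$$X^+=\Phi\theta^*+W,$$
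where $\Phi$ has rows $f(x^{(i)},u^{(i)})^\top$ and $W$ has independent $\mathcal N(0,\Sigma)$ rows. Assume that $G=\Phi^\top\Phi$ is invertible. The regression weights and the *leverage* are
$$a(x,u)=\Phi G^{-1}f(x,u),\qquad \tau(x,u)=|a(x,u)|^2=f(x,u)^\top G^{-1}f(x,u).$$

We split Problem 1 into two parts.

> **Problem 1.1:** From a given dataset, compute a controller and a lower bound on its satisfaction probability that holds with confidence $1-\alpha$ for every $\theta^*$.

> **Problem 1.2:** Determine the smallest $N^*=N^*(m,n,T,|\mathbb U|,\varepsilon)$ with the following property. For every bounded library, known covariance, initial state, labeling and formula, some procedure queries $N^*$ transitions, possibly adaptively, and returns a controller $\hat\pi$. For every $\theta^*$, this controller satisfies $p_T(\hat\pi)\ge p_T^*-\varepsilon$ with probability at least $0.9$.

**Remark 1 (Assumptions):** We assume no continuity, no stability and no bound on $\theta^*$. Boundedness of $f$ is used only to choose a design. If leaving a given set violates the specification, $f$ need only be bounded on that set, since it may be set to zero outside.

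## III. Data-Driven Estimation via Data Splitting

Fix integers $C_0\ge\dots\ge C_{T-1}\ge1$, and put
$$B=\sum_{k<T}C_k,\qquad s_k=C_k/B,\qquad \mathcal Z_B=\{(x,u):\tau(x,u)\le1/B\}.$$
At every pair in $\mathcal Z_B$, the dataset will act as $B$ calls to a simulator. Time step $k$ receives $C_k$ of them.

### A. Parameter estimates

Suppose $\Sigma$ is known. Generate independent copies $\Xi_0,\dots,\Xi_{T-1}$ of $W$, and set
$$X_k=X^++\frac{\Xi_k}{\sqrt{s_k}}-\sum_{j<T}\sqrt{s_j}\,\Xi_j,\qquad \hat\theta_k=G^{-1}\Phi^\top X_k.$$

**Lemma 1 (Splitting):** *The matrices $X_k$ are independent. For each fixed $(x,u)$,*
$$\hat\theta_k^\top f=X_k^\top a\sim\mathcal N\big(\theta^{*\top}f,\ (\tau/s_k)\Sigma\big).$$

*Proof:* Each $X_k-\Phi\theta^*$ is a linear combination of the i.i.d. Gaussian matrices $W,\Xi_0,\dots,\Xi_{T-1}$. The coefficient vectors for $k$ and $l$ have inner product
$$1+\big(\mathbf 1_{k=l}/s_k-2+1\big)=\mathbf 1_{k=l}/s_k.$$
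Hence the combinations are independent, and the $k$th has the law of $W/\sqrt{s_k}$. Finally, $\Phi^\top a=f$ and $|a|^2=\tau$. ∎

### B. Choice of the design

The next lemma is a standard exchange argument from optimal design; see [20].

**Lemma 2 (Design):** *If $f$ is bounded, its values span $\mathbb R^m$, and $N\ge2m$, then some design satisfies $\tau\le4m/N$ everywhere.*

*Proof:* Choose a design whose $\det G$ is within a factor $1+1/N$ of the supremum. Write $f_i,\tau_i$ for its features and leverages. Replacing $f_i$ by a feature vector $f$ of leverage $\tau$ multiplies the determinant by
$$(1+\tau)(1-\tau_i)+(f^\top G^{-1}f_i)^2\le1+1/N.$$
We have $\sum_i\tau_i=m$ and $\sum_i(f^\top G^{-1}f_i)^2=\tau$. Summing over $i$ therefore gives $(1+\tau)(N-m)+\tau\le N+1$. Thus $\tau\le(m+1)/(N-m+1)\le4m/N$. ∎

If the values of $f$ do not span $\mathbb R^m$, we first pass to a basis of their span.

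## IV. Control Refinement via Sampling Relations

### A. Sampling relations

**Definition 1 (Sampling relation):** Let $\mathcal Z$ be a fixed set of state-input pairs, called *covered*. Random kernels $\hat{\mathbf t}_0,\dots,\hat{\mathbf t}_{T-1}$ are in a *$(C_k)$-sampling relation* with $\mathbf t$ on $\mathcal Z$ if the following hold.

(a) Each $\hat{\mathbf t}_k$ is a function of a random element $\omega_k$, and $\omega_0,\dots,\omega_{T-1}$ are independent.

(b) For every covered $(x,u)$, bounded $V$ and convex $\varphi:\mathbb R\to\mathbb R$,
$$\mathbb E\,\varphi\Big(\int V\,d\hat{\mathbf t}_k(\cdot\mid x,u)\Big)\le\mathbb E\,\varphi\Big(\frac1{C_k}\sum_{c=1}^{C_k}V(\xi_c)\Big),$$
where the $\xi_c$ are i.i.d. with law $\mathbf t(\cdot\mid x,u)$.

**Remark 2 (Intuition):** Condition (b) says that the abstraction is unbiased and fluctuates no more than an average of $C_k$ true samples. It concerns one pair and one function at a time. Errors at different pairs may be arbitrarily dependent, and $\hat{\mathbf t}_k$ may be singular to $\mathbf t$.

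### B. Control refinement

Fix a deduction $\delta\ge0$. Put $V_T(z)=\mathbf 1_{Q_F}(q)$. For $k<T$, put $V_k(z)=1$ if $q\in Q_F$, and otherwise
$$V_k(z)=\max\Big\{0,\ \max_{u:(x,u)\in\mathcal Z}\hat{\mathbf t}_kV_{k+1}(z,u)-\delta\Big\}.\tag{3}$$
The value is $0$ if no input is covered. All $V_k$ take values in $[0,1]$.

The controller $\hat\pi$ applies a maximizing input at the measured state, with a fixed rule for ties. Where (3) specifies no input, it acts arbitrarily. It does not use $\theta^*$.

A *covered run* consists of a controller for the true system and a stopping time $\sigma\ge1$ such that $(x_k,u_k)\in\mathcal Z$ for all $k<\sigma$. The stopping time may use the controller's seed. For $\sigma\le T$, define
$$e_k=\hat{\mathbf t}_kV_{k+1}-\mathbf tV_{k+1},\qquad \mathcal E=\mathbb E\sum_{k<\sigma}|e_k(z_k,u_k)|.$$
Expectations along runs are taken with the abstraction held fixed.

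**Theorem 1 (Accumulated error):** *Suppose that a $(C_k)$-sampling relation holds with $C_k$ nonincreasing, and let $0<\eta\le C_{T-1}/8$. With probability at least $1-\alpha$ over the abstraction, all covered runs with $\sigma\le T$ satisfy*
$$\mathcal E\le\frac\delta3\,\mathbb E\sigma+\frac43\left(\eta\,\mathbb E\frac1{C_{\sigma-1}}+\frac{\mathbb E\sigma\,\log(4|\mathbb U|)+\log(1/\alpha)}{\eta}\right).\tag{4}$$
*This includes runs chosen after seeing the abstraction.*

*Proof:* Let $v_k=\mathbf t(V_{k+1}^2)-(\mathbf tV_{k+1})^2$.

*Step 1: a fixed sequence of pairs.* The function $V_{k+1}$ depends only on $\omega_{k+1},\dots,\omega_{T-1}$. Condition on these, and fix a covered pair and a sign $\epsilon_k\in\{\pm1\}$. Definition 1 and the inequality $e^y\le1+y+y^2$ for $|y|\le1$ give
$$\mathbb E\big[e^{\epsilon_k\eta e_k}\mid\omega_{k+1},\dots,\omega_{T-1}\big]\le\big(1+\eta^2v_k/C_k^2\big)^{C_k}\le e^{\eta^2v_k/C_k}.$$
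Now fix covered pairs $(z_k,u_k)$ and signs $\epsilon_k$ for $k<j$, and put
$$M=\exp\sum_{k<j}\big(\epsilon_k\eta\,e_k-\eta^2v_k/C_k\big)(z_k,u_k).$$
The $k$th term depends only on $\omega_k,\dots,\omega_{T-1}$. Integrating out $\omega_0$, then $\omega_1$, and so on gives $\mathbb E_\omega M\le1$.

*Step 2: all controllers.* Fix the run-time noise $\mathbf w=(w_0,\dots,w_{T-1})$. Each input sequence $\mathbf u\in\mathbb U^j$ then determines a trajectory of (2) that does not depend on the abstraction. Define
$$Y(\omega,\mathbf w)=\sum_{j=1}^T(4|\mathbb U|)^{-j}\sum_{\mathbf u}\ \sum_{\epsilon\in\{\pm1\}^j}M.$$
Here $\mathbf u$ ranges over the sequences of length $j$ whose state-input pairs are all covered, and $M$ is evaluated along the corresponding trajectory.

By Step 1, $\mathbb E_\omega Y\le\sum_j2^{-j}\le1$. Fubini's theorem and Markov's inequality show that $\mathbb E_{\mathbf w}Y\le1/\alpha$ with probability at least $1-\alpha$. We work on this event.

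Every realization of a covered run, with the signs of its errors, is one of the terms of $Y$. Hence
$$\sum_{k<\sigma}\big(\eta|e_k|-\eta^2v_k/C_k\big)\le\sigma\log(4|\mathbb U|)+\log Y.$$
Taking expectations and using Jensen's inequality,
$$\mathcal E\le\eta\,\mathbb E\sum_{k<\sigma}\frac{v_k}{C_k}+\frac{\mathbb E\sigma\,\log(4|\mathbb U|)+\log(1/\alpha)}\eta.\tag{5}$$

*Step 3: the variances.* Put $\mu_k=\mathbf tV_{k+1}(z_k,u_k)$ and $R_k=(1-V_k(z_k))^2$. At every covered pair,
$$V_k(z_k)\ge\mu_k-|e_k|-\delta.\tag{6}$$
Since $V_k,\mu_k\in[0,1]$, it follows that $R_k-(1-\mu_k)^2\le2(|e_k|+\delta)$. Therefore
$$v_k=\mathbb E[R_{k+1}\mid\text{past}]-(1-\mu_k)^2\le\mathbb E[R_{k+1}-R_k\mid\text{past}]+2(|e_k|+\delta).$$
The weights $1/C_k$ are nondecreasing and $0\le R_k\le1$. Summation by parts gives
$$\sum_{k<\sigma}\frac{R_{k+1}-R_k}{C_k}\le\frac1{C_{\sigma-1}}.$$
As $2\eta/C_k\le1/4$, we obtain
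$$\eta\,\mathbb E\sum_{k<\sigma}\frac{v_k}{C_k}\le\eta\,\mathbb E\frac1{C_{\sigma-1}}+\frac14\big(\mathcal E+\delta\,\mathbb E\sigma\big).$$
Substituting into (5) proves (4). ∎

### C. Temporal logic control with sampling relations

Two telescoping inequalities turn Theorem 1 into guarantees. Summing (6) along any covered run with $\sigma\le T$ gives
$$V_0(z_0)\ge\mathbb P(q_\sigma\in Q_F)-\delta\,\mathbb E\sigma-\mathcal E.\tag{7}$$

For $\hat\pi$, let $\hat\sigma\le T$ be the first $k$ with $q_k\in Q_F$ or $V_k(z_k)=0$. If $\hat\sigma=0$, then $p_T(\hat\pi)\ge V_0(z_0)$ trivially. Otherwise $(\hat\pi,\hat\sigma)$ is a covered run. It satisfies $V_k(z_k)=\mu_k+e_k-\delta$ for $k<\hat\sigma$, and $V_{\hat\sigma}(z_{\hat\sigma})=\mathbf 1_{Q_F}(q_{\hat\sigma})$. Writing $\hat{\mathcal E}$ for its accumulated error, we get
$$p_T(\hat\pi)\ge V_0(z_0)+\delta\,\mathbb E\hat\sigma-\hat{\mathcal E}.\tag{8}$$

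**Theorem 2 (Finite horizon):** *Let $\ell=T\log(4|\mathbb U|)+\log(1/\alpha)$. Suppose a sampling relation holds with $C_k=C\ge64\ell$, and take $\delta=0$. With probability at least $1-\alpha$, every covered run with $\sigma\le T$ satisfies*
$$p_T(\hat\pi)\ \ge\ V_0(z_0)-3\sqrt{\ell/C}\ \ge\ \mathbb P(q_\sigma\in Q_F)-6\sqrt{\ell/C}.$$
*In particular, if all pairs are covered, then $p_T(\hat\pi)\ge p_T^*-6\sqrt{\ell/C}$.*

*Proof:* Take $\eta=\sqrt{C\ell}\le C/8$. Then (4) gives $\mathcal E\le\frac83\sqrt{\ell/C}$ for all such runs. Apply (7) and (8). ∎

For an unbounded horizon, we give later steps less data.

**Theorem 3 (Unbounded horizon):** *Let $\delta=1/T$ for an integer $T\ge1$, and put*
$$D=32\delta^{-2}\log(4|\mathbb U|/\alpha),\qquad C_k=\lceil D/(k+1)\rceil.$$
*Then $B\le33\delta^{-2}\log(4|\mathbb U|/\alpha)\log(e/\delta)$. If a $(C_k)$-sampling relation holds, then with probability at least $1-\alpha$,*
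$$p_\infty(\hat\pi)\ \ge\ V_0(z_0)\ \ge\ \mathbb P(q_\sigma\in Q_F)-3\delta\,\mathbb E\sigma\tag{9}$$
*for every covered run with $\mathbb E\sigma<\infty$.*

*Proof:* The first claim follows from $B\le D(1+\log T)+T$.

Take $\eta=D/(8T)$. Since $1/C_{\sigma-1}\le\sigma/D$ and $\sigma\ge1$, every covered run with $\sigma\le T$ has
$$\mathcal E\le\Big(\frac13+\frac43\Big(\frac18+\frac14\Big)\Big)\delta\,\mathbb E\sigma\le\delta\,\mathbb E\sigma.$$
The first inequality in (9) now follows from (8). For the second, apply (7) to $\min\{\sigma,T\}$ and use $\mathbb P(\sigma>T)\le\delta\,\mathbb E\sigma$. ∎

The certificates in Theorems 2 and 3 remain valid when some pairs are not covered. Coverage affects only which runs the controller is compared with.

## V. Sampling Relations for Nonlinear Systems

We now construct the relation from data. Together with Sec. IV, this solves Problem 1.1.

**Theorem 4 (Establishing a sampling relation):** *Consider system (2) and any fixed design with invertible $G$.*

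*(a) If $\Sigma$ is known, the kernels*
$$\hat{\mathbf t}_k(\cdot\mid x,u)=\mathcal N\Big(\hat\theta_k^\top f(x,u),\ \Big(1-\frac{\tau(x,u)}{s_k}\Big)\Sigma\Big)\tag{10}$$
*are in a $(C_k)$-sampling relation with $\mathbf t$ on $\mathcal Z_B$.*

*(b) If $N\ge(m+1)B$, such a relation can also be constructed without knowing $\Sigma$. Each $\hat{\mathbf t}_k(\cdot\mid x,u)$ is then supported on at most $C_k$ points.*

*Proof:* (a) Independence follows from Lemma 1. Fix a covered pair, and put $\mu=\theta^{*\top}f$, $C=C_k$ and $r=\tau/s_k\le1/C$. Take i.i.d. vectors $g_0,\dots,g_C\sim\mathcal N(0,\Sigma)$, and define
$$h=r\sum_{c=1}^Cg_c+\sqrt{r-Cr^2}\;g_0.$$
Then $h\sim\mathcal N(0,r\Sigma)$, so $\mu+h$ has the law of $\hat\theta_k^\top f$. For $c\ge1$ we have $\operatorname{Cov}(g_c,h)=r\Sigma$. Thus $g_c-h$ is independent of $h$ and has covariance $(1-r)\Sigma$. Consequently,
$$\int V\,d\mathcal N\big(\mu+h,(1-r)\Sigma\big)=\mathbb E\Big[\frac1C\sum_{c=1}^CV(\mu+g_c)\ \Big|\ h\Big].$$
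Jensen's inequality gives Definition 1(b).

(b) Stack $B$ copies of the $(m+1)\times m$ block
$$\begin{bmatrix}B^{-1/2}G^{1/2}\\0\end{bmatrix},$$
and add zero rows to obtain an $N\times m$ matrix. Its Gram matrix is $G$. It therefore equals $O\Phi$ for an orthogonal matrix $O$ that depends only on the design.

The rows of $OW$ are again i.i.d. $\mathcal N(0,\Sigma)$. Hence the corresponding blocks $Y_1,\dots,Y_B$ of $OX^+$ are independent. On $\mathcal Z_B$, define
$$S_b(x,u)=Y_b^\top\begin{bmatrix}\sqrt B\,G^{-1/2}f(x,u)\\ \sqrt{1-B\tau(x,u)}\end{bmatrix}.$$
The column vector has norm one, so $S_b(x,u)$ has exactly the law $\mathcal N(\theta^{*\top}f(x,u),\Sigma)$. Assign disjoint groups of $C_k$ blocks to the time steps, and let $\hat{\mathbf t}_k(\cdot\mid x,u)$ be the empirical law of the points $S_b(x,u)$ in the $k$th group. Definition 1(b) holds with equality. ∎

In case (b), each value in (3) is computed on a finite tree, without gridding the state space. The size of this tree is exponential in $T$.

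The next theorem solves Problem 1.2.

**Theorem 5 (Sample complexity):** *There are absolute constants $c_1,c_2>0$ such that, for $m,n,|\mathbb U|\ge2$, $T\ge4$ and $0<\varepsilon\le1/90$,*
$$c_1\frac{mT}{\varepsilon^2}\min\{m+n,T\log|\mathbb U|\}\ \le\ N^*\ \le\ c_2\frac{mT}{\varepsilon^2}\min\{m+n,T\log|\mathbb U|\}.$$
*The upper bound uses a fixed design. For confidence $1-\alpha$, it suffices to add $\log(1/\alpha)$ to the minimum.*

*The lower bound holds for adaptive queries, with $\Sigma=I$ and a reach-avoid formula. It holds even if only $p_\infty(\hat\pi)\ge p_T^*-\varepsilon$ is required.*

*Proof of the upper bound:* For the second branch, take $C=\lceil64\ell/\varepsilon^2\rceil$, $B=TC$ and $N=4mB$. The design of Lemma 2 covers every pair. Theorems 2 and 4 then give a loss of at most $\varepsilon$. Since $N\ge(m+1)B$, this branch does not require $\Sigma$.

For the first branch, use the least-squares estimate $\hat\theta=G^{-1}\Phi^\top X^+$. Its error has the law of $G^{-1/2}\Gamma\Sigma^{1/2}$, where $\Gamma$ is a standard Gaussian $m\times n$ matrix. By [21], with probability at least $1-\alpha$,
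$$\|\Gamma\|\le\sqrt m+\sqrt n+\sqrt{2\log(1/\alpha)}.$$
With the design of Lemma 2, inequality (1) applies to every controller, with $\beta=\|\Gamma\|\sqrt{4m/N}$. An optimal controller for the nominal model therefore loses at most $\beta\sqrt T$. This is at most $\varepsilon$ when
$$N\ge12mT\big(m+n+2\log(1/\alpha)\big)/\varepsilon^2.\qquad∎$$

The lower bound is proved in the Appendix.

**Corollary 1 (Loss per step):** *For system (2) with a bounded library and $1/\delta$ an integer, the guarantee (9) can be obtained with all pairs covered from*
$$N=O\big(m\,\delta^{-2}\log(4|\mathbb U|/\alpha)\log(e/\delta)\big)$$
*transitions, without knowing $\Sigma$. For $\alpha=0.1$, $m,n\ge2$, $m+n\ge\log|\mathbb U|$ and $\delta\le1/1080$, this is optimal in the worst case up to the factor $\log(e/\delta)$.*

*Proof:* Combine Lemma 2 and Theorems 3 and 4, with $N=4mB$. Conversely, (9) with $\sigma=4$ implies $p_\infty(\hat\pi)\ge p_4^*-12\delta$. Theorem 5 then forces $N=\Omega(m\delta^{-2}\log|\mathbb U|)$. ∎

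**Remark 3 (Continuous inputs):** Suppose the inputs form the unit ball of $\mathbb R^p$, $\Sigma$ is invertible, and $\Sigma^{-1/2}\theta^{*\top}f(x,u)$ is $L$-Lipschitz in $u$ for a known $L$. By (1), rounding inputs to a net of radius $\varepsilon/(L\sqrt T)$ loses at most $\varepsilon/2$. For bounded $f$, a loss of $\varepsilon$ is therefore achieved at fixed confidence with $O\big(mpT^2\varepsilon^{-2}\log(2+L\sqrt T/\varepsilon)\big)$ transitions.

**Remark 4 (Other regression methods):** Let the true drift be any measurable $F$, and let $\Sigma$ be known and invertible. Take any weights $a(x,u)$ that depend only on the design, such as those of a Gaussian process mean with a fixed kernel.

Replace $\hat\theta_k^\top f$ by $X_k^\top a$, and put $\tau=|a|^2$. The proofs of Lemma 1 and Theorem 4(a) then give a sampling relation with the system whose drift is
$$\bar F(x,u)=\sum_ia_i(x,u)F(x^{(i)},u^{(i)}).$$
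If all pairs are covered and $|\Sigma^{-1/2}(\bar F-F)|\le\beta$, then Theorem 2 and (1) bound the true loss by $6\sqrt{\ell/C}+\beta\sqrt T$.

## VI. Case Studies

### A. A high-dimensional system where the nominal model fails

The dependence on $n$ of least-squares synthesis is not an artifact of its analysis. Let $T=1$, $\Sigma=I$, $\mathbb U=\{1,2\}$, and let $f(x,u)$ be the $u$th unit vector of $\mathbb R^2$. The true mean is $0$ under input 1 and $(20,0,\dots,0)$ under input 2. With superscripts denoting coordinates, the goal is to be, at time 1, in
$$\Big\{x^1\le10,\ \sum_{i\ge3}(x^i)^2>n+10\sqrt n\Big\}\ \cup\ \{x^1>10,\ x^2>0\}.$$
Input 1 succeeds with probability at most $0.03$, by Chebyshev's inequality. Input 2 succeeds with probability at least $0.49$.

Sample each input $N/2$ times, and let $n,N\to\infty$ with $N=o(\sqrt n)$. The estimation error adds about $2n/N$ to the nominal mean of the sum of squares, whose standard deviation is $O(\sqrt n)$. With probability tending to one, the nominal model therefore rates input 1 above $0.99$ and input 2 near $1/2$. It selects input 1 and loses at least $0.46$. The overlap between the nominal and true kernels also tends to zero, so a coupling over the identity relation certifies nothing in the limit.

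Here $\tau=2/N$, so we may take $C=N/2$. By Theorem 2, the abstraction (10) loses at most $6\sqrt{2\log(8/\alpha)/N}$ with confidence $1-\alpha$. This holds for every $n$, once $N\ge128\log(8/\alpha)$.

### B. Gaussian mixture noise

Finite Gaussian mixtures are suggested in [1] as a route to more general noise. For this class, no bound in terms of $m,n,T,|\mathbb U|,\varepsilon$ exists, even when the noise law is known.

Take $m=n=|\mathbb U|=2$ and $T=4$. As in the Appendix, one coordinate and one feature implement a finite machine at a large scale $\Lambda$. Let $r_1,\dots,r_J$ be distinct primes with product $P$. The unknown parameter is an integer $\vartheta\in[0,P)$ whose residues $b_j=\vartheta\bmod r_j$ are independent fair bits. The Chinese remainder theorem allows this choice.

The second coordinate has noise $\Lambda PK+g$, where $g\sim\mathcal N(0,1)$ and $K$ is independent and uniform on $\{-K_0,\dots,K_0\}$. The machine draws $j$ uniformly and records the controller's guess for $b_j$. It then activates the second feature, which is otherwise zero, with value $\Lambda P/r_j$. This produces
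$$\Lambda P\big(b_j/r_j+\lfloor\vartheta/r_j\rfloor+K\big)+g.$$
Dividing by $\Lambda$, rounding and reducing modulo $P$ recovers $b_j$ with probability close to one. The goal is reached if the guess was correct. The optimal probability is thus close to one.

However, the law of such an observation is within total variation $P/K_0$ of a law that depends only on $b_j$. As $K_0,\Lambda\to\infty$, $N$ queries reveal at most $N$ of the bits. The average success probability is then at most $1/2+N/(2J)+o(1)$. Accuracy $0.1$ with confidence $0.9$ requires $N\ge J/2$, and $J$ is arbitrary.

## VII. Discussion and Conclusions

For linearly parameterized Gaussian systems with bounded features and finite input sets, we determined the worst-case data requirement of finite-horizon synthesis up to absolute constants. When $m+n$ is small, the ordinary least-squares model is optimal. When it exceeds $T\log|\mathbb U|$, the number of input sequences takes its place. In that regime, a controller can be certified even when the learned transition law is far from the true one.

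The upper bounds require full state measurements and a design that is independent of the data noise. They do not cover regression along a single trajectory. The confidence statements hold for every fixed parameter, and hence on average under any prior, but they are not posterior statements given the data. The lower bound uses a specially built library, so particular libraries may need less data. The constants are not optimized, and the cost of dynamic programming is not reduced.

## Appendix

### A. Proof of the lower bound in Theorem 5

The system draws one of several tasks. The controller spends half of the horizon entering a sign vector, and the other half tests that vector against the unknown parameter. We then apply Assouad's method [18].

Put
$$T'=\lfloor T/2\rfloor-1,\qquad d=\min\big\{\max(m,n)-1,\ T'\lfloor\log_2|\mathbb U|\rfloor\big\}.$$
Then $T'\ge T/5$ and $d\ge\frac1{10}\min\{m+n,T\log|\mathbb U|\}$. Let $\kappa=90\varepsilon\le1$ and $\gamma=\kappa/\sqrt{T'd}$.

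*1) A finite machine inside the system.* Write $x=(x^0,\bar x)$ and $f=(f_0,\bar f)$, with $\bar x\in\mathbb R^{n-1}$ and $\bar f\in\mathbb R^{m-1}$. Take $\Sigma=I$ and
$$x^{0,+}=f_0(x,u)+w^0,\qquad \bar x^+=\bar\theta^\top\bar f(x,u)+\bar w.$$
Number the states of a finite machine by integers. Decode the current machine state as the valid number nearest to $x^0/\Lambda$. Let $f_0$ be $\Lambda$ times the next machine state, which may depend on $\bar x$ and $u$. This feature is bounded. A decoding error requires $|w^0|\ge\Lambda/2$, so its probability within $T$ steps tends to zero as $\Lambda\to\infty$, uniformly over controllers.

*2) The unknown parameters.* These are vectors $\vartheta_1,\dots,\vartheta_J\in\{\pm\gamma\}^d$. A *test* is specified by a task $j\le J$ and a sign vector $s\in\{\pm1\}^d$. Let $\mathbf e_j$ be the $j$th unit vector of $\mathbb R^J$. Unspecified entries below are zero.

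- If $n\ge m$, let $J=m-1$. Row $j$ of $\bar\theta$ begins with $\vartheta_j$. A test uses $\bar f=\mathbf e_j$. Its score is the inner product of $s/\sqrt d$ with the first $d$ coordinates of $\bar x^+$.
- If $n<m$, let $J=\lfloor(m-1)/d\rfloor$. The first column of $\bar\theta$ stacks $\vartheta_1,\dots,\vartheta_J$. A test uses $\bar f=\mathbf e_j\otimes s/\sqrt d$. Its score is the first coordinate of $\bar x^+$.

In both cases the score has law $\mathcal N(\langle s,\vartheta_j\rangle/\sqrt d,1)$. Outside tests, $\bar f=0$.

*3) The specification.* The machine works as follows.

- At time 1, it derives a uniform task $j$ from the standard Gaussian vector $\bar x_1$.
- At times $1,\dots,T'$, it reads $s$ from the inputs, using up to $\lfloor\log_2|\mathbb U|\rfloor$ bits per step.
- At times $T'+1,\dots,2T'$, it ignores the inputs and runs the test $(j,s)$. It adds up the resulting scores, rounded to a finite grid.
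- At time $2T'+2\le T$, it is in state *goal* if the sum is positive, and in state *fail* otherwise.

The formula is $\neg\,\mathit{fail}\ \mathcal U\ \mathit{goal}$.

Consider the ideal process with no decoding or rounding errors. Let $\varrho$ be the fraction of coordinates in which $s$ and $\vartheta_j$ have different signs. The ideal success probability is
$$\mathbb E\,\mathrm{cdf}\big(\kappa(1-2\varrho)\big).$$
Choose $\Lambda$ large and the grid fine and wide enough that $p_T(\pi)$ and $p_\infty(\pi)$ are within $\varepsilon$ of this value. This can be done for all controllers and all parameters at once, since the scores have finitely many possible means.

*4) A good controller finds most signs.* A controller that knows $\vartheta$ achieves $\varrho=0$, so $p_T^*\ge\mathrm{cdf}(\kappa)-\varepsilon$. The normal density exceeds $1/6$ on $[-1,1]$. Hence $p_\infty(\pi)\ge p_T^*-\varepsilon$ implies
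$$\tfrac13\kappa\,\mathbb E\varrho\le3\varepsilon,\qquad\text{that is,}\qquad\mathbb E\varrho\le0.1.$$
A procedure that succeeds with probability $0.9$ therefore has $\mathbb E\varrho\le0.2$ for every $\vartheta$, when the expectation includes the data.

*5) The information in the data.* Let $\mathbb P_\vartheta$ be the law of the adaptively collected data. Let $\vartheta^{j,i}$ be $\vartheta$ with coordinate $i$ of task $j$ flipped. For one query, sum the relative entropies of the response over all $Jd$ flips. The sum is at most $2\gamma^2d$ in the first case, and at most $2\gamma^2$ in the second.

In the first case $J=m-1$, and in the second $Jd\ge(m-1)/2$. The chain rule thus gives
$$\frac1{Jd}\sum_{j,i}\mathrm{KL}\big(\mathbb P_\vartheta\,\|\,\mathbb P_{\vartheta^{j,i}}\big)\le\frac{4\gamma^2N}{m-1}.$$

In the ideal process, the dynamics do not involve $\vartheta$ until $s$ has been entered. So $s$ is a randomized function of the data and $j$. Any test between two laws has average error at least $(1-\mathrm{TV})/2$. Averaging over uniform $\vartheta$, $j$ and $i$, and using Pinsker's and Jensen's inequalities,
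$$0.2\ \ge\ \mathbb E\varrho\ \ge\ \frac12\Big(1-\sqrt{\frac{2\gamma^2N}{m-1}}\Big).$$
It follows that
$$N\ge\frac{0.18\,(m-1)}{\gamma^2}=\frac{0.18\,(m-1)\,T'd}{(90\varepsilon)^2}\ge c_1\frac{mT}{\varepsilon^2}\min\{m+n,\ T\log|\mathbb U|\}.\qquad∎$$
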